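# Sharp rates for the strong weak convergence of the quasi-EA

Claude

*Autonomous unpublished manuscript*

**Abstract** The Quasi-EA is the Exact Algorithm for a scalar diffusion, run on steps of length $\Delta$ with every proposal accepted. We study the total variation error on path space and the failure probability of the myopic coupling. The diffusion coefficient is one, and the drift is any Borel function of at most exponential growth whose outward part grows at most linearly. Apart from an explicit family for which the scheme is exact, both errors are bounded above and below by local moduli of smoothness of the drift. The total variation error always tends to zero. The myopic coupling succeeds in the limit if and only if the drift is locally smooth in Zygmund's $L^1$ sense. If the drift has a continuous second derivative of at most exponential growth, the two errors are asymptotic to explicit multiples of $\Delta$ and $\Delta^{1/2}$. The rate previously stated for both was $\Delta^{1/2-\varepsilon}$, and we show that for the coupling it requires an additional hypothesis.

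**Keywords** Simulation of SDEs · Biased Brownian Motion · Myopic coupling · Irregular drift

**Mathematics Subject Classification** 65C30 · 60H35 · 41A27

## 1 Introduction

This paper determines the error of the Quasi-EA, a simulation scheme introduced by Peluchetti, Roberts and Casella [12]. The scheme uses only a primitive of the drift, so it makes sense for very rough drifts. Its error also measures how much the rejection step of the Exact Algorithm (EA) of [4, 5] has to correct.

We consider the equation
$$dX_t=\alpha(X_t)\,dt+dB_t,\qquad X_0=x,\quad 0\le t\le T. \tag{1}$$
A scalar equation with a smooth positive diffusion coefficient is brought to this form by the Lamperti transform. Our only standing assumption is the following.

- $(G)$ The drift $\alpha$ is Borel and, for some $K\ge1$ and all $y\in\mathbb R$, $|\alpha(y)|\le Ke^{K|y|}$ and $y\alpha(y)\le K(1+y^2)$.

Equation (1) then has a unique strong solution [16], which does not explode (Lemma 1). Its law $\mathbb Q^x_T$ is equivalent to Wiener measure $\mathbb W^x_T$.

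Let $A(y)=\int_0^y\alpha$. Biased Brownian Motion is the process whose law $\mathbb Z^y_t$ has density proportional to $e^{A(\zeta_t)}$ with respect to $\mathbb W^y_t(d\zeta)$. For continuously differentiable $\alpha$,
$$\frac{d\mathbb Q^y_t}{d\mathbb Z^y_t}(\zeta)\propto\exp\Big\{-\int_0^t\psi(\zeta_s)\,ds\Big\},\qquad \psi=\frac{\alpha^2+\alpha'}2 .$$
EA uses this identity for rejection sampling. The Quasi-EA instead concatenates $n$ uncorrected proposals of length $\Delta=T/n$.

Section 2 defines the scheme and its two errors. Section 3 proves a one-step result, then the main two-sided theorem, and finally the exact asymptotics for smooth drifts. Section 4 discusses the scope of these results.

The closest earlier result is Theorem 2 of [12]. It assumes that $\alpha\in C^2$ and that $\psi$ is bounded below, together with growth conditions which imply $(G)$ and an exponential bound on $\alpha'$. It asserts that the myopic coupling, which couples the two processes maximally on each step in turn, fails with probability $O(\Delta^{1/2-\varepsilon})$. The same rate is deduced for the total variation distance. We know of no later improvement and of no lower bound.

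For the Euler scheme applied to (1) with a regular drift, the path-space total variation rate is $\Delta^{1/2}$; see the discussion in [12]. Bencheikh and Jourdain [3] obtain this order for the time marginals with bounded measurable drift. Lower bounds for strong approximation under Sobolev regularity appear in [10]. The function $\psi'$, which governs our constants, also governs the one-step comparison of Langevin diffusions with Schrödinger bridges in [2]. The transition kernel of the Quasi-EA is the square-root locally balanced proposal of [15]. Recent algorithms that retain a rejection step on path space are given in [7].

Write $e_1(n)$ for the failure probability of the myopic coupling and $e_2(n)$ for the total variation distance on $C[0,T]$. Put
$$\delta_zf(y)=f(y+z)-f(y),\qquad \delta_z^2f=\delta_zf+\delta_{-z}f,\qquad m_p(h,R)=\sup_{0<z\le h}\|\delta^2_z\alpha\|_{L^p[-R,R]}.$$
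Our main finding, Theorem 2, is a two-sided estimate of both errors under $(G)$ alone. It and Theorem 3 give the following conclusions, all under $(G)$.

1. We always have $e_2\to0$. We have $e_1\to0$ if and only if $m_1(h,R)=o(h)$ for every $R$, which is the local $L^1$ form of Zygmund's smoothness condition [17].
2. If $m_2(h,R)\le Ce^{CR}h^s$ with $0<s\le2$, then $e_2=O(\Delta^{s/2})$. If $m_1(h,R)\le Ce^{CR}h^s$ with $1<s\le2$, then $e_1=O(\Delta^{(s-1)/2})$. Conversely, each rate forces the corresponding regularity on every bounded interval.
3. If $\alpha\in C^2$ and $\alpha''$ grows at most exponentially, then $e_1/\Delta^{1/2}$ and $e_2/\Delta$ have explicit limits. The limits are positive unless the scheme is exact, and no drift gives better rates unless the scheme is exact.
4. Under the hypotheses of [12], $e_1\to0$ and $e_2=o(\Delta^{1/2})$. Neither statement can be improved under those hypotheses. In particular, the coupling rate stated in [12] needs a further assumption.

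## 2 The quasi-EA

Let $\Delta=T/n$, $r=\sqrt\Delta$ and $t_i=i\Delta$. The Quasi-EA is the process $Y$ with $Y_0=x$ whose segment on $[t_i,t_{i+1}]$ has conditional law $\mathbb Z_\Delta^{Y_{t_i}}$ given the past. We denote its law by $\mathbb Y^{x,n}_T$. Condition $(G)$ gives $A(y)\le C+Ky^2$, so the scheme is well defined when $\Delta\le1/(16K)$. We assume this from now on.

Let $\gamma_t$ be the centred Gaussian density of variance $t$. For $0<t\le\Delta$ set
$$u=e^A,\qquad u'=\alpha u,\qquad u_t=\gamma_t*u,\qquad v_t=\frac{u_t}{u},\qquad g_t=\frac{u_t'}{u_t}-\alpha .$$
Then $v_t'=v_tg_t$ almost everywhere, and
$$v_t(y)=\int\gamma_t(z)e^{\delta_zA(y)}dz,\qquad v_t(y)g_t(y)=\int\gamma_t(z)\,\delta_z\alpha(y)\,e^{\delta_zA(y)}dz. \tag{2}$$
In particular, $g_t$ is locally bounded, uniformly in $t\le\Delta$.

The density process of $\mathbb Z^y_\Delta$ with respect to $\mathbb W^y_\Delta$ is $u_{\Delta-s}(\zeta_s)/u_\Delta(y)$. By Itô's formula this is the Girsanov density of the drift $\alpha+g_{\Delta-s}$, as usual for a Doob transform. Writing $\tau(s)=t_{i+1}-s$ for $s\in[t_i,t_{i+1})$, we obtain
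$$\frac{d\mathbb Y^{x,n}_T}{d\mathbb Q^x_T}=\exp\Big\{L_T-\frac12\langle L\rangle_T\Big\},\qquad L_t=\int_0^tg_{\tau(s)}(X_s)\,dB_s. \tag{3}$$
The same formula holds for a single step from any starting point.

A coupling of $X$ and $Y$ is *sequential* if, given both paths up to $t_i$, the next two segments form a coupling of $\mathbb Q_\Delta^{X_{t_i}}$ and $\mathbb Z_\Delta^{Y_{t_i}}$. It is *myopic* if each of these couplings is maximal. Such a coupling is constructed in [12]. With $\|\mathbb M-\mathbb N\|=\sup_E|\mathbb M(E)-\mathbb N(E)|$, the quantities of interest are
$$d(y)=\|\mathbb Z^y_\Delta-\mathbb Q^y_\Delta\|,\qquad e_1(n)=\mathbb P_{\rm myopic}[X\ne Y],\qquad e_2(n)=\|\mathbb Y^{x,n}_T-\mathbb Q^x_T\| .$$

The diagonal part of a coupling of two measures is dominated by their minimum, with equality for a maximal coupling. Induction on $i$ therefore shows that no sequential coupling fails with probability less than $e_1(n)$; compare [1, Lemma 3.2]. Our lower bounds on $e_1$ thus apply to every sequential coupling.

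We call $\alpha$ *exceptional* if $u''=2\lambda u$ for some constant $\lambda$. Since $u>0$ on $\mathbb R$, this means that $\alpha$ is almost everywhere equal to a constant or to $\kappa\tanh(\kappa y+\theta)$. In that case $v_t$ is constant, $g_t=0$ almost everywhere, and $e_1=e_2=0$.

## 3 Three convergence results

Throughout, $p\in\{1,2\}$ and $R\ge1$. Unless stated otherwise, the positive constants $c,C$ depend only on $K,x,T$, while $c_R,C_R,n_R$ may also depend on $R$. We write $a\lesssim b$ for $a\le Ce^{CR}b$. The following condition is used only where indicated.

- $(S)$ $\alpha\in C^2(\mathbb R)$ and $|\alpha''(y)|\le Ke^{K|y|}$.

We begin with five lemmas. The first collects estimates for the diffusion.

**Lemma 1** *(i) Let $X^*=\sup_{s\le T}|X_s|$. Then $\mathbb P[X^*\ge y]\le Ce^{-cy^2}$ for $y\ge0$, and for Borel $f\ge0$,*
$$\mathbb E\int_0^Tf(X_s)\,ds\le C\int f(y)e^{-cy^2}dy .$$

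*(ii) Suppose that $|\alpha|\le M$ on an open interval $I$, and let $q^I_t$ be the transition density of the diffusion killed on leaving $I$. With absolute constants,*
$$q^I_t(y,z)\le Ct^{-1/2}e^{-c(z-y)^2/t}\quad(M^2t\le1),\qquad q_t^I\le C(M+t^{-1/2})\quad(t>0).$$
*If $I=(-R-1,R+1)$, then $q^I_t(y,z)\ge c(M,R,T)>0$ for $|y|,|z|\le R$ and $T/2\le t\le T$.*

*Proof* (i) For $|y|\ge1$ we have $\operatorname{sgn}(y)\alpha(y)\le2K|y|$. Integrating (1) from the last visit to $\pm(1+|x|)$ and using Gronwall's lemma gives
$$X^*\le\big(1+|x|+2\sup_{s\le T}|B_s|\big)e^{2KT}.$$
This excludes explosion and proves the tail bound. By Tanaka's formula, the expected local time at $y$ is at most $2\,\mathbb E[X^*+TKe^{KX^*};X^*\ge|y|]\le Ce^{-cy^2}$. The occupation formula completes (i).

(ii) By [13], the transition density for a drift bounded by $M$ is at most
$$(2\pi t)^{-1/2}\int_{|z-y|/\sqrt t}^\infty\xi e^{-(\xi-M\sqrt t)^2/2}d\xi .$$
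Applied to $\alpha1_I$, this gives the first bound. The second follows by the Chapman–Kolmogorov equation.

For the lower bound, $q^I_t(y,z)/\gamma_t(z-y)$ is the expectation of $1_E\exp\{\int\alpha\,d\zeta-\frac12\int\alpha^2ds\}$ under the Brownian bridge, where $E$ is the event of staying in $I$. The probability of $E$ is bounded below. The semimartingale decomposition of the bridge gives $\mathbb E|\int\alpha1_I\,d\zeta|\le CM(\sqrt t+|z-y|)$. Jensen's inequality conditionally on $E$ finishes the proof. □

The next lemma relates total variation to quadratic variation. Part (i) is a form of the Hellinger process bounds of [11, Chap. V], and part (ii) is a weak-type inequality in the manner of [6].

**Lemma 2** *Let $L$ be a continuous local martingale with $L_0=0$, and suppose that $Z=\exp\{L-\langle L\rangle/2\}$ is a martingale. Put $H=\langle L\rangle_T$ and $D=\frac12\mathbb E|Z_T-1|$.*

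*(i) $D\le C\,\mathbb E[1\wedge\sqrt H]$, with an absolute constant.*

*(ii) $\mathbb E[H\wedge\lambda^2]\le10\lambda D$ for $0<\lambda\le1/2$.*

*(iii) Let $L=\int f(s,X_s)dB_s$ with $f$ locally bounded, where $X$ solves (1), $|x|\le R$, and $|\alpha|\le M$ on $[-R-1,R+1]$. Let $0<\mu\le1$ and suppose that $\|f(s,\cdot)\|_{L^2[-R,R]}\ge\mu$ for all $s$ in a Borel set $U\subset[T/2,T]$. Then $D\ge c(M,R,T)\,\mu|U|^{3/4}$.*

*Proof* (i) Let $\sigma$ be the first time $\langle L\rangle=1$, capped at $T$. Then
$$D=\mathbb E(1-Z_T)^+\le\mathbb P[H\ge1]+\mathbb E|L_\sigma|+\tfrac12\mathbb E\langle L\rangle_\sigma,$$
and the Burkholder–Davis–Gundy inequality applies.

(ii) Let $\sigma$ be the first time $|Z-1|=\lambda$, capped at $T$. Since $\mathbb E|Z_\sigma-1|\le2D$, we have $\mathbb P[\sigma<T]\le2D/\lambda$. Since $Z\ge1/2$ before $\sigma$, we also have $\mathbb E\langle L\rangle_\sigma\le4\mathbb E(Z_\sigma-1)^2\le8\lambda D$. These two bounds give (ii).

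(iii) Here constants depend only on $M,R,T$, and we may assume $|U|>0$. Let $\eta\in(0,1]$. For $s\in U$, let $\tilde f(s,\cdot)$ be the positive multiple of $f(s,\cdot)1_{[-R,R]}$ with $L^2$ norm $\eta\mu$. With $\sigma$ the exit time from $(-R-1,R+1)$, put
$$\tilde H=\int_U\tilde f(s,X_s)^21_{\{s<\sigma\}}\,ds\le H .$$
Lemma 1(ii) and the Markov property give
$$\mathbb E\tilde H\ge c(\eta\mu)^2|U|,\qquad \mathbb E\tilde H^2\le C(\eta\mu)^4\iint_{U^2}\frac{ds\,ds'}{|s-s'|^{1/2}}\le C(\eta\mu)^4|U|^{3/2}.$$
Take $\lambda=C_1\eta\mu|U|^{1/4}$, with $C_1$ large and then $\eta$ small enough that $\lambda\le1/2$. The inequality $a\wedge\lambda^2\ge a-a^2/(4\lambda^2)$ yields $\mathbb E[H\wedge\lambda^2]\ge c(\eta\mu)^2|U|$. Now apply (ii). □

One step of the scheme sees the drift in mean square on the spatial scale $r$. We therefore use norms built from local averages, as in Dorronsoro's description of Besov spaces [9]:
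$$S_rf(y)=\Big(\frac1{2r}\int_{y-r}^{y+r}f^2\Big)^{1/2},\qquad N_p(f)=\|S_rf\|_{L^p(\mathbb R)},\qquad N_p(f;R)=N_p(f1_{[-R,R]}).$$
The associated modulus of smoothness is
$$\omega_p(r,R)=\sup_{0<z\le r}N_p(\delta_z^2\alpha;R).$$

The norms $N_p$ are monotone and translation invariant. Minkowski's inequality therefore gives $N_p(k*f)\le\|k\|_1N_p(f)$ and $N_p(k*f)\le N_p(k)\|f\|_1$. Moreover, $N_2(f)=\|f\|_2$ and $N_1(f)\ge\|f\|_1$.

We shall also use the elementary inequality
$$\sup_{[-R,R]}|f'|\le2\sup_{[-R-1,R+1]}|f|+\|f''\|_{L^1[-R-1,R+1]} \tag{4}$$
and the triangular kernel $\rho_h(z)=h^{-1}(1-|z|/h)^+$, for which
$$f-\rho_h*f=-\tfrac12\int\rho_h(z)\,\delta^2_zf\,dz,\qquad h^2(\rho_h*f)''=\delta^2_hf. \tag{5}$$

**Lemma 3** *(i) The function $f^*=\sup_{0<t\le\Delta}\gamma_{2t}*|f|$ satisfies $N_p(f^*)\le CN_p(f)$.*

*(ii) We have $\omega_2(r,R)=m_2(r,R)$ and*
$$m_1(r,R)\le\omega_1(r,R)\le C\sum_{j\ge0}2^{j/2}m_1(2^{-j}r,R+2).$$

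*Proof* (i) With $J_k=[kr,(k+1)r)$, the quantity $N_p(f)^p$ is comparable to $r^{1-p/2}\sum_k\|f\|^p_{L^2(J_k)}$. If $f$ is supported in $J_k$, then
$$\|f^*\|_{L^2(J_l)}\le Ce^{-|l-k|}\|f\|_2 .$$
For $|l-k|\le1$ this is the Hardy–Littlewood maximal inequality. Otherwise it follows from the bound $\gamma_{2t}(z)\le Cr^{-1}e^{-|z|/r}$, valid for $|z|\ge r$ and $t\le\Delta$. Sublinearity and Young's inequality for sequences give (i).

(ii) Only the last inequality needs proof. Let $h_j=2^{-j}r$ and $a_j=\rho_{h_j}*\alpha$, and note that $N_1(\rho_{h_j})\le C2^{j/2}$. From (5) and the identity
$$a_{j+1}-a_j=\rho_{h_{j+1}}*(\alpha-a_j)-\rho_{h_j}*(\alpha-a_{j+1})$$
we get $N_1(a_{j+1}-a_j;R+1)\le C2^{j/2}m_1(h_j,R+2)$. Since $a_j\to\alpha$ in $L^2_{\rm loc}$, summation bounds $N_1(\alpha-a_0;R+1)$. Finally, for $0<z\le r$,
$$N_1(\delta_z^2\alpha;R)\le4N_1(\alpha-a_0;R+1)+N_1(\rho_r)\,m_1(r,R+1).\qquad\square$$

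The next two lemmas compare the drift error $g_t$ with $\omega_p$ in both directions. By $(G)$ and the bound $A(y)\le C+Ky^2$, we can fix $M_R=C_0e^{C_0R}\ge1$, with $C_0$ depending only on $K$, such that $|\alpha|\le M_R$ on $[-R-4,R+4]$ and
$$\delta_zA(y)\le M_R|z|+2Kz^2\qquad(|y|\le R+1,\ z\in\mathbb R).$$

**Lemma 4** *Suppose that $M_Rr\le1$, and put $G=1_{[-R-1,R+1]}\sup_{0<t\le\Delta}|g_t|$. Then $c\le v_t\le C$ on $[-R-1,R+1]$ for $t\le\Delta$, and*
$$G\lesssim1,\qquad N_p(G)\lesssim\Delta+\omega_p(r,R+3).$$
*Under $(S)$ we have $G\lesssim\Delta$, and $g_t/t\to\psi'$ locally uniformly as $t\downarrow0$.*

*Proof* Let $|y|\le R+1$ and $t\le\Delta$. Since $M_R^2t\le1$ and $16Kt\le1$,
$$\gamma_t(z)e^{M_R|z|+2Kz^2}\le C\gamma_{2t}(z).$$
Thus $v_t(y)\le C$. Restricting the first integral in (2) to $|z|\le\sqrt t$ gives $v_t(y)\ge c$.

In the second integral in (2), the region $|z|>1$ contributes $\lesssim t$. For $|z|\le1$ we use $|e^{\delta_zA(y)}-1|\le M_R|z|e^{M_R|z|}$ and the symmetry of $\gamma_t$. This gives
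$$|g_t(y)|\lesssim t+\int_{-1}^1\gamma_{2t}(z)\big(|\delta^2_z\alpha(y)|+|z\,\delta_z\alpha(y)|\big)dz. \tag{6}$$
Hence $G\lesssim1$, and $G\lesssim\Delta$ under $(S)$. Under $(S)$, the limit of $g_t/t$ follows from (2) and the locally uniform expansion
$$\delta_z\alpha\,e^{\delta_zA}=\alpha'z+\psi'z^2+o(z^2).$$

For the bound on $N_p(G)$, write $\alpha=a+b$ with $a=\rho_r*\alpha$, and set
$$\Phi=1_{[-R-2,R+2]}\big(|b|+\Delta|a'|+\Delta|a''|\big).$$
By (4) and (5), $N_p(\Phi)\lesssim\Delta+\omega_p(r,R+3)$. The contribution of $b$ to the integral in (6) is at most $C(\Phi+\Phi^*)(y)$. For $a$ we have
$$|\delta_z^2a(y)|+|z\,\delta_za(y)|\le|z|\int_{|\xi|\le|z|}(|a''|+|a'|)(y+\xi)\,d\xi .$$
Since $\int_{|z|\ge|\xi|}|z|\gamma_{2t}(z)dz=4t\gamma_{2t}(\xi)$, its contribution is at most $4\Phi^*(y)$. Therefore $G\lesssim\Delta1_{[-R-1,R+1]}+\Phi+\Phi^*$, and Lemma 3(i) applies. □

The converse is a local, nonlinear version of the strong converse inequalities of approximation theory [8].

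**Lemma 5** *(i) For $n\ge n_R$ and $\Delta/4\le t\le\Delta/2$,*
$$\omega_p(r,R)\le C_R\big(\Delta+N_p(g_t;R+3)\big).$$

*(ii) If $\alpha$ is not exceptional, there is $R_0$ such that $\liminf_{t\downarrow0}t^{-1}\|g_t\|_{L^1[-R_0,R_0]}>0$.*

*Proof* We use two identities: $v_t'=v_tg_t$ and, for $\chi\in C_c^\infty(\mathbb R)$,
$$\int\chi u\,(v_t-1)\,dy=\frac12\int_0^t\!\!\int\chi''u_s\,dy\,ds. \tag{7}$$

(i) Let $R'=R+3$ and $\epsilon=\Delta+N_p(g_t;R')$. The first identity and Lemma 4 give $|v_t-v_t(0)|\le C_R\epsilon$ on $[-R',R']$. Taking a fixed nonzero $\chi\ge0$ supported in $[-1,1]$ in (7), we deduce that $|v_t-1|\le C_R\epsilon$ on that interval. Since
$$u_t'-u'=u_tg_t+\alpha u\,(v_t-1),$$
it follows that $N_p(\gamma_t*u'-u';R')\le C_R\epsilon$.

Put $f=u'1_{[-R'-1,R'+1]}$, $a=\gamma_t*f$ and $b=f-a$. These functions are bounded by $C_R$. On $[-R',R']$ we have $|a-\gamma_t*u'|\le C_R\Delta$, so $N_p(b;R')\le C_R\epsilon$.

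Taking Fourier transforms shows that $ta''=k_t*b$, where $k_t(z)=t^{-1/2}k(z/\sqrt t)$ and
$$\hat k(\xi)=-\frac{\xi^2}{e^{\xi^2/2}-1}.$$
The kernel $k$ is a Schwartz function, so $\int_{|z|>1}|k_t|\le Ct$. Splitting $b$ at $\pm R'$ gives $\Delta N_p(a'';R+2)\le C_R\epsilon$. Then (4) gives $\Delta|a'|\le C_R\epsilon$ on $[-R-1,R+1]$. As $u'=a+b$ there, we conclude that
$$N_p(\delta^2_zu';R)+rN_p(\delta_zu';R)\le C_R\epsilon\qquad(|z|\le r). \tag{8}$$

To return to $\alpha$, use the product rule
$$u\,\delta^2_z\alpha=\delta_z^2u'-\alpha\,\delta_z^2u-\delta_z\alpha\,\delta_zu-\delta_{-z}\alpha\,\delta_{-z}u .$$
On $[-R,R]$, for $|z|\le r$, we have $u\ge c_R$ and
$$|\delta_zu|\le C_Rr,\qquad|\delta_z\alpha|\le C_R(|\delta_zu'|+r),\qquad\delta^2_zu=\int_0^z(\delta_\xi u'-\delta_{-\xi}u')\,d\xi .$$
Thus (8) gives $N_p(\delta_z^2\alpha;R)\le C_R\epsilon$.

(ii) Suppose the claim fails. For each $R$ there are then $s_j\downarrow0$ with $\|g_{s_j}\|_{L^1[-R,R]}=o(s_j)$. Hence $v_{s_j}=v_{s_j}(0)+o(s_j)$ uniformly on $[-R,R]$. By (7), for every $\chi\in C_c^\infty(-R,R)$,
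$$\frac{v_{s_j}(0)-1}{s_j}\int\chi u\longrightarrow\frac12\int\chi''u .$$
So $u''=2\lambda u$ on $(-R,R)$ in the sense of distributions, for some $\lambda$. Since $u>0$, the constant $\lambda$ does not depend on $R$, and $\alpha$ is exceptional. □

We can now estimate the error of a single step.

**Theorem 1** *Assume $(G)$.*

*(i) If $M_Rr\le1$ and $|y|\le R$, then, with $G$ as in Lemma 4,*
$$d(y)\le C\Delta^2+Cr\,\Gamma(y),\qquad\Gamma(y)^2=\frac1r\int G(z)^2e^{-|z-y|/r}dz .$$

*(ii) If $n\ge n_R$ and $|y|\le R$, then*
$$d(y)\ge\frac cr\int_{\Delta/4}^{\Delta/2}S_rg_t(y)\,dt .$$

*(iii) Under $(S)$, $d(y)\le Ce^{C|y|}\Delta^{3/2}$ for all $y$, and $\Delta^{-3/2}d(y)\to|\psi'(y)|/\sqrt{6\pi}$ locally uniformly.*

*Proof* Start the diffusion at $y$, and let $\sigma$ be its exit time from $I=(y-1,y+1)$. Before $\sigma\wedge\Delta$ the drift displaces it by at most $M_R\Delta\le r\le1/4$. Hence $\mathbb P[\sigma\le\Delta]\le C\Delta^2$.

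(i) By (3) and Lemma 2(i),
$$d(y)\le C\Delta^2+C\Big(\mathbb E\int_0^{\sigma\wedge\Delta}G(X_s)^2ds\Big)^{1/2}.$$
Lemma 1(ii) gives $\int_0^\Delta q^I_s(y,z)ds\le Cre^{-|z-y|/r}$, which proves (i).

(ii) The process $(X_{\Delta s}-y)/r$, $0\le s\le1$, solves an equation of the form (1) whose drift is bounded by $1$ on $[-2,2]$. In these coordinates the integrand in (3) is $f(s,z)=rg_{\Delta(1-s)}(y+rz)$. Its norm in $L^2[-1,1]$ is
$$\phi(s)=\sqrt2\,r\,S_rg_{\Delta(1-s)}(y),$$
and $\phi\le1$ for $n\ge n_R$ by Lemma 4. Lemma 2(iii), with $M=R=T=1$, gives
$$\big|\{s\in[\tfrac12,\tfrac34]:\phi(s)\ge\mu\}\big|\le\min\{1,(Cd(y)/\mu)^{4/3}\}\qquad(\mu>0).$$
Integrating in $\mu$ yields $\int_{1/2}^{3/4}\phi\le Cd(y)$, which is (ii).

(iii) Take $R=1\vee|y|$. If $M_Rr\le1$, the bound follows from (i) and $G\lesssim\Delta$. Otherwise $d(y)\le1\le M_R^3\Delta^{3/2}$.

For the limit, put $\xi=L_{\sigma\wedge\Delta}-\frac12\langle L\rangle_{\sigma\wedge\Delta}$. By Lemma 4 and Itô's isometry,
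$$\xi=\psi'(y)\int_0^\Delta(\Delta-s)\,dB_s+o(\Delta^{3/2})$$
in $L^2$, locally uniformly in $y$. Since $|(1-e^\xi)^+-\xi^-|\le\xi^2/2$, we have $d(y)=\mathbb E\xi^-+O(\Delta^2)$. The leading term of $\xi$ is centred Gaussian with variance $\psi'(y)^2\Delta^3/3$, which gives the stated constant. □

The passage from one step to $[0,T]$ uses the following lemma. It expresses $e_1$, up to constants, in terms of the diffusion alone.

**Lemma 6** *Let $\Sigma=\sum_{i=0}^{n-1}d(X_{t_i})$. Then*
$$\tfrac12\mathbb E[1\wedge\Sigma]\le e_1\le2\,\mathbb E[1\wedge\Sigma],\qquad0\le\mathbb E\Sigma-e_1\le(e_1\,\mathbb E\Sigma^2)^{1/2}.$$

*Proof* Under the myopic coupling, let $\mathcal A_i$ be the event that the paths agree on $[0,t_i]$. Given the past at $t_i$, the event $\mathcal A_i\setminus\mathcal A_{i+1}$ has probability $1_{\mathcal A_i}d(X_{t_i})$. Therefore
$$e_1=\mathbb E\sum_{i<n}1_{\mathcal A_i}d(X_{t_i}).$$
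The sum on the right is at most $\Sigma$, and equals $\Sigma$ on $\mathcal A_n$. This gives $\mathbb E[1\wedge\Sigma]\le2e_1$ and $0\le\mathbb E\Sigma-e_1\le\mathbb E[\Sigma;\mathcal A_n^c]$. The Cauchy–Schwarz inequality bounds the last term.

Finally, the event $\mathcal D_i=\{\sum_{j\le i}d(X_{t_j})\le1\}$ is determined at time $t_i$, so
$$e_1\le\mathbb P[\Sigma>1]+\mathbb E\sum_{i<n}1_{\mathcal D_i}d(X_{t_i})\le2\,\mathbb E[1\wedge\Sigma].\qquad\square$$

Define
$$\mathcal E_1(r,R)=1\wedge\frac{\Delta+\omega_1(r,R)}{r},\qquad\mathcal E_2(r,R)=1\wedge\big(\Delta+\omega_2(r,R)\big).$$

**Theorem 2** (Main Convergence Theorem) *Assume $(G)$, and let $p\in\{1,2\}$.*

*(i) For every $n$ with $\Delta\le1/(16K)$,*
$$e_p(n)\le C\sum_{R=1}^\infty e^{-cR^2}\mathcal E_p(r,R).$$

*(ii) For every $R\ge1$ and $n\ge n_R$,*
$$\mathcal E_p(r,R)\le C_R\big(e_p(n)+\Delta^{p/2}\big).$$
*The constants in (i) and (ii) depend on $\alpha$ only through $K$.*

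*(iii) If $\alpha$ is not exceptional, then $\liminf_n\Delta^{-p/2}e_p(n)>0$. Consequently, for every $R\ge1$,*
$$\liminf_{n\to\infty}\frac{e_p(n)}{\mathcal E_p(r,R)}>0 .$$

*Remark 1* Suppose that $\alpha$ is not exceptional and satisfies $(S)$ outside a compact set, on which it is merely bounded and Borel. For a fixed large $R$ and all $R'\ge R$ we then have $\omega_p(r,R')\le\omega_p(r,R)+Ce^{CR'}\Delta$. The two bounds match, and $e_p(n)\asymp\mathcal E_p(r,R)$.

*Proof* (i) For integers $R\ge1$ let $I_R=\{y:R-1\le|y|<R\}$, and put
$$V_{1,R}=\sum_{i<n}(d1_{I_R})(X_{t_i}),\qquad V_{2,R}=\Big(\int_0^T(g_{\tau(s)}^21_{I_R})(X_s)\,ds\Big)^{1/2}.$$
Lemma 6, Lemma 2(i) and subadditivity give $e_p\le C\sum_R\mathbb E[1\wedge V_{p,R}]$. It suffices to prove
$$\mathbb E[1\wedge V_{p,R}]\lesssim e^{-cR^2}\mathcal E_p(r,R+3), \tag{9}$$
because the Gaussian factor absorbs both $e^{CR}$ and the shift in $R$.

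The left side of (9) is at most $\mathbb P[X^*\ge R-1]\le Ce^{-cR^2}$. If $M_Rr>1$, this proves (9), since $\mathcal E_p\ge\Delta>M_R^{-2}$. So assume $M_Rr\le1$. Lemma 1(i) gives
$$\mathbb EV_{2,R}\le Ce^{-cR^2}N_2(G),$$
and Lemma 4 proves (9) for $p=2$.

For $p=1$ we use two properties of the function $\Gamma$ of Theorem 1. First, $\Gamma(y)\le C\sum_{k\in\mathbb Z}e^{-|k|/2}S_rG(y+kr)$, so $\|\Gamma\|_1\le CN_1(G)$. Second, $\Gamma(y)\le e\,\Gamma(y')$ whenever $|y-y'|\le2r$.

Started at $y\in I_R$, the diffusion stays within $2r$ of $y$ up to time $\Delta$ on the event $\{\sup_{s\le\Delta}|B_s|\le r\}$. The probability of this event is a positive absolute constant. Hence
$$\Gamma(y)\le\frac C\Delta\,\mathbb E^y\int_0^\Delta\Gamma(X_s)1_{\{|X_s|\ge R-2\}}\,ds\qquad(y\in I_R).$$
Apply this at each $t_i$ using the Markov property, sum over $i$, and use Theorem 1(i) and Lemma 1(i). The result is
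$$\mathbb EV_{1,R}\le Ce^{-cR^2}\big(\Delta+r^{-1}N_1(G)\big).$$
Lemma 4 now proves (9) for $p=1$.

(ii) By monotonicity in $R$ we may assume $R\ge|x|$. Let $\mu_p(R)=\inf_{\Delta/4\le t\le\Delta/2}N_p(g_t;R)$. We claim that, for $n\ge n_R$,
$$e_1\ge c_R\big(1\wedge r^{-1}\mu_1(R)\big),\qquad e_2\ge c_R\big(1\wedge\mu_2(R)\big). \tag{10}$$
The second inequality is Lemma 2(iii), applied to (3) with
$$U=\{s\in[T/2,T):\Delta/4\le\tau(s)\le\Delta/2\},$$
whose measure is at least $T/12$ for $n\ge2$.

For the first inequality, put $\nu=n\|d\|_{L^1[-R-1,R+1]}$. Integrating Theorem 1(ii) over $[-R-1,R+1]$ gives $\nu\ge c\,r^{-1}\mu_1(R)$. We may assume $\nu>0$. Let $\sigma$ be the exit time from $(-R-2,R+2)$, and set
$$\tilde\Sigma=\sum_{T/2\le t_i<T}(d1_{[-R-1,R+1]})(X_{t_i})\,1_{\{t_i<\sigma\}}\le\Sigma .$$
By Lemma 1(ii), $c_R\nu\le\mathbb E\tilde\Sigma\le C_R\nu$. Since $d\le1$, the same lemma gives
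$$\mathbb E\tilde\Sigma^2\le\mathbb E\tilde\Sigma+C_R\frac{\nu^2}{n^2}\sum_{i<j<n}(t_j-t_i)^{-1/2}\le C_R(\nu+\nu^2).$$
By Lemma 6 and the Cauchy–Schwarz inequality,
$$2e_1\ge\mathbb E\frac{\tilde\Sigma}{1+\tilde\Sigma}\ge\frac{(\mathbb E\tilde\Sigma)^2}{\mathbb E\tilde\Sigma+\mathbb E\tilde\Sigma^2}\ge c_R\frac\nu{1+\nu}.$$
This proves (10). Lemma 5(i) says that $\omega_p(r,R)\le C_R(\Delta+\mu_p(R+3))$, and (ii) follows.

(iii) For $R\ge R_0\vee|x|$, Lemma 5(ii) gives $\liminf_n\mu_p(R)/\Delta>0$. The first assertion now follows from (10), and the second from (ii). □

The theorem translates into classical regularity conditions as follows.

**Corollary 1** *Assume $(G)$.*

*(a) We have $e_2(n)\to0$. We have $e_1(n)\to0$ if and only if $m_1(h,R)=o(h)$ as $h\downarrow0$ for every $R$.*

*(b) Let $p=2$ and $0<s\le2$, or $p=1$ and $1<s\le2$. If there is $C'$ such that $m_p(h,R)\le C'e^{C'R}h^s$ for all $h\le1\le R$, then*
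$$e_p(n)=O\big(\Delta^{(s+p-2)/2}\big).$$
*Conversely, this rate implies $m_p(h,R)=O(h^s)$ for every $R$.*

*(c) If $\alpha\in C^1$ and $\alpha'$ grows at most exponentially, then $e_1(n)\to0$ and $e_2(n)=o(\Delta^{1/2})$.*

*(d) For any sequence $\varepsilon_n\to0$ there is $\alpha\in C^\infty$, with $\alpha$ and $\alpha'$ bounded, such that $e_1(n)\ge\varepsilon_n$ and $e_2(n)\ge\varepsilon_n\Delta^{1/2}$ for infinitely many $n$.*

*Proof* By Lemma 3(ii), a bound $m_1(h,R+2)\le\eta h^s$ for all $h\le r$, with $s\ge1$, implies $\omega_1(r,R)\le C\eta r^s$. Also $m_2(h,R)\to0$ as $h\downarrow0$, by continuity of translation in $L^2$. The direct statements in (a) and (b) follow from Theorem 2(i) and dominated convergence.

The converse statements follow from Theorem 2(ii). Here we use that $m_p\le\omega_p$, that $m_p$ is increasing in $h$, and that consecutive values of $r=\sqrt{T/n}$ have ratio tending to one.

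In (c), $m_p(h,R)$ is $o(h)$ for each $R$ and is bounded by $C'e^{C'R}h$. Dominated convergence applies again.

For (d), choose a smooth $\chi$ with $0\le\chi\le1$, supported in $(0,1)$ and equal to one on $[\frac14,\frac34]$. For increasing integers $n_k$ with $r_k=\sqrt{T/n_k}\le1/12$, set
$$\alpha(y)=\sum_{k\ge1}r_k\,\chi(y-k)\sin(\pi y/r_k).$$
Then $\alpha$ is smooth, $\alpha'$ is bounded, and $(G)$ holds with $K=1$ whatever the choice of $(n_k)$. On $[k+\frac13,k+\frac23]$ we have $\delta^2_{r_k}\alpha(y)=-4r_k\sin(\pi y/r_k)$. Hence $\omega_p(r_k,k+1)\ge cr_k$.

Theorem 2(ii) gives, once $n_k$ exceeds a threshold depending only on $k,x,T$,
$$e_1(n_k)\ge c_k-r_k,\qquad e_2(n_k)\ge r_k(c_k-r_k),$$
where $c_k>0$ depends only on $k,x,T$. It remains to choose each $n_k$ so large that $c_k-r_k\ge\varepsilon_{n_k}$. □

*Remark 2* The hypotheses of Theorem 2 of [12] imply those of (c), and the drift in (d) satisfies them. Its convergence claim and its total variation bound are therefore valid, but its rate for the myopic coupling fails under those hypotheses alone. The proof in [12] estimates the local Lipschitz constant of $\psi$ by the growth of $\psi$ itself. This step needs additional control, such as $(S)$.

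*Remark 3* Remark 1 and Lemma 3(ii) give the following exact orders.

| Drift | $m_1(h,R)$ | $m_2(h,R)$ | $e_1$ | $e_2$ |
|---|---|---|---|---|
| $-\operatorname{sgn}y$ | $h$ | $h^{1/2}$ | $1$ | $\Delta^{1/4}$ |
| $-\operatorname{sgn}(y)\,(1\wedge\lvert y\rvert)$ | $h^2$ | $h^{3/2}$ | $\Delta^{1/2}$ | $\Delta^{3/4}$ |
| $-y$ | $0$ | $0$ | $\Delta^{1/2}$ | $\Delta$ |

In the first example the scheme converges in total variation, but no sequential coupling succeeds with probability tending to one.

For smooth drifts we can also identify the constants.

**Theorem 3** *Assume $(G)$ and $(S)$, and let $B'$ be a Brownian motion independent of $B$. Then*
$$\lim_{n\to\infty}\frac{e_1(n)}{\sqrt\Delta}=\frac1{\sqrt{6\pi}}\,\mathbb E\int_0^T|\psi'(X_s)|\,ds,$$
$$\lim_{n\to\infty}\frac{e_2(n)}\Delta=\frac12\,\mathbb E\left|\frac12\int_0^T\psi'(X_s)\,dB_s+\frac1{\sqrt{12}}\int_0^T\psi'(X_s)\,dB'_s\right| .$$
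*Both limits are finite, and both are positive unless $\alpha$ is exceptional.*

*Proof* By Theorem 1(iii),
$$\Sigma/r\longrightarrow(6\pi)^{-1/2}\int_0^T|\psi'(X_s)|\,ds$$
almost surely, and $\Sigma/r\le Ce^{CX^*}$. The bound is square integrable by Lemma 1(i). Lemma 6 gives $e_1=O(r)$ and then $\mathbb E\Sigma-e_1=O(r^{3/2})$. The first limit follows by dominated convergence.

For the second limit, define $R_n$ by $M_{R_n}r=1$, so that $R_n\asymp\log n$. Let $\sigma$ be the exit time from $(-R_n,R_n)$, capped at $T$. Then $\mathbb P[\sigma<T]=o(\Delta^2)$. By Lemma 4, $|g_{\tau(s)}(X_s)|\le C\Delta e^{CX^*}$ for $s<\sigma$.

Put $\xi=L_\sigma-\frac12\langle L\rangle_\sigma$ and $\theta_n(s)=\tau(s)/\Delta\in[0,1]$. The convergence $g_t/t\to\psi'$, Itô's isometry and dominated convergence show that
$$\frac\xi\Delta-\Lambda_n\to0\ \text{ in }L^2,\qquad\Lambda_n=\int_0^T\theta_n(s)\psi'(X_s)\,dB_s .$$
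As in the proof of Theorem 1(iii), $e_2=\mathbb E\xi^-+O(\Delta^2)$. Since $\Lambda_n$ is centred, $e_2/\Delta=\frac12\mathbb E|\Lambda_n|+o(1)$.

The last step is the classical argument for errors of stochastic integrals [14]. Let $B^n=\sqrt{12}\int_0^\cdot(\theta_n-\frac12)\,dB$, so that
$$\Lambda_n=\frac12\int_0^T\psi'(X_s)\,dB_s+\frac1{\sqrt{12}}\int_0^T\psi'(X_s)\,dB^n_s .$$
On each step, $\theta_n-\frac12$ has mean $0$ and mean square $1/12$. The Gaussian processes $(B,B^n)$ therefore converge to $(B,B')$ in finite-dimensional distributions.

Since $X$ is a strong solution, $\psi'(X)$ can be approximated in $L^2(ds\otimes d\mathbb P)$ by step processes whose values are bounded continuous functions of finitely many past values of $B$. For such integrands the integrals converge in law and are bounded in $L^2$. The approximation error is uniform in $n$ by Itô's isometry. Hence $\mathbb E|\Lambda_n|$ converges to the expectation in the statement. Positivity of both limits follows from Theorem 2(iii). □

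## 4 Conclusion

Under the growth condition $(G)$, the accuracy of the Quasi-EA is governed by second differences of the drift at the scale $\sqrt\Delta$. The total variation distance responds to their $L^2$ size. The myopic coupling responds to the integral of their local root mean square, divided by $\sqrt\Delta$. For non-exceptional drifts satisfying $(S)$ the resulting orders are $\Delta$ and $\Delta^{1/2}$, so a total variation bound obtained through a sequential coupling necessarily loses half an order.

No lower bound on $\alpha^2+\alpha'$ is needed, and for convergence in total variation $\alpha$ need not be continuous. This addresses the question raised at the end of [12], of proving convergence beyond the models to which EA applies.

The results concern scalar equations and assume, as in [12], that the endpoint of each Biased Brownian Motion is sampled exactly. The lower bounds apply to this scheme and not to arbitrary simulation methods. We have not treated gradient drifts in higher dimensions, or the exact constants for drifts that fail $(S)$.
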